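# Consistency of Point-Distribution Dimensionality Reduction without Perturbation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ψ-DR method of Zhang & Ting (2026) embeds $k$ distributions by classical multidimensional scaling and then locates each data point by multilateration. Their main theorem states that the resulting embedding is consistent. We give a short proof that uses a variance computation, compactness of the orthogonal group, and one comparison of residuals. It needs no exponential concentration inequality and no perturbation bound for eigenvectors or linear systems. Under the same assumptions, it controls the largest error over all points, and it covers both the closed-form and the nonlinear solver. A supplementary argument recovers the rate $k^2/n_{\min}$ with explicit constants.

## 1. Introduction

A common way to reduce dimension in linear time is to embed a few landmarks and to locate every other point from its distances to them (de Silva & Tenenbaum, 2004). In Ψ-DR (Zhang & Ting, 2026), the landmarks are the kernel mean embeddings of the $k$ distributions that generate the data. The main result of that paper, Theorem 5.7, says that the mean squared distance between the computed embedding and an ideal one tends to zero in probability.

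The original proof passes a quantitative error bound through each stage of the algorithm. It uses Talagrand's inequality for the kernel means, the Davis–Kahan theorem and a variant by Yu et al. (2015) for multidimensional scaling (MDS), and an expansion of the perturbed normal equations for multilateration. This raises a question: *Does consistency require any of these estimates?*

It does not. For MDS, it is enough that a limit of eigendecompositions is an eigendecomposition. For multilateration, we never compare two different systems of equations. The ideal point almost solves the *empirical* system, so the computed minimizer almost solves it too, and two approximate solutions of one well-conditioned linear system are close.

Our contributions are:

1. Giving an elementary, self-contained proof of the consistency theorem (Appendices B–D).
2. Strengthening its conclusion from the average error to the maximum error, for both solvers that Zhang & Ting describe.
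3. Deriving, as a supplement that the consistency proof does not use, a finite-sample bound with explicit constants.

## 2. Related Work

Earlier analyses fall into three groups, according to whether they rest on perturbation, compactness, or optimality.

Perturbation analysis of classical MDS goes back to Sibson (1979), and de Silva & Tenenbaum (2004) extended it to landmark MDS. Arias-Castro et al. (2020) proved non-asymptotic bounds for both stages. Their results are the closest alternative route to the theorem. They require a Procrustes perturbation theorem and perturbation bounds for pseudoinverses and singular values, and they concern a differently centered linear solver.

The only proof of the theorem itself that we know, that of Zhang & Ting (2026), also belongs to this group. We use none of its lemmas, two of which need repair. Multiplying both distance matrices by $t^2$ multiplies the left side of their Lemma 5.5 by $t$ and leaves the right side unchanged. The proof of their Lemma 5.6 discards second-order terms.

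Compactness is a standard way to prove consistency. Trosset & Priebe (2024) apply it to raw-stress MDS and remark that classical MDS should admit similar results. Our Lemma 4.4 is an argument of this kind. The continuity it asserts is well known.

Comparing a minimizer with the true parameter is equally standard. Arias-Castro & Vishwanath (2023) use this comparison for stress minimization, and then conclude through the bounds of Arias-Castro et al. (2020). In our finite-sample supplement, the idea of stretching the discarded part of a singular value decomposition (SVD) comes from the analysis of rank constraints by Barber & Ha (2018).

We claim none of these devices as new. Our contribution is to show that compactness and a residual comparison suffice for the whole theorem.

## 3. Problem Formulation

Fix probability measures $\nu_1,\dots,\nu_k$ on a compact set $\mathcal X\subset\mathbb R^d$ and a target dimension $p<k$. The set $[n]$ is partitioned into $C_1,\dots,C_k$, and the points $x_i$ are independent with $x_i\sim\nu_c$ for $i\in C_c$. This is the sampling model of the original proof (Zhang & Ting, 2026, Appendix C).

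For a kernel $\kappa$ with feature map $\phi$, put
$$\mu_c=\mathbb E_{x\sim\nu_c}\phi(x),\qquad \hat\mu_c=\frac1{|C_c|}\sum_{i\in C_c}\phi(x_i),\qquad \eta^2=\sum_{c=1}^k\|\hat\mu_c-\mu_c\|^2 .$$

**Embedding the Distributions**

Let $D_{cc'}=\|\hat\mu_c-\hat\mu_{c'}\|^2$, $H=I-\frac1k\mathbf 1\mathbf 1^\top$ and $B=-\frac12HDH$. Then $B$ is the Gram matrix of the centered means, so it is positive semidefinite and $B\mathbf 1=0$.

Take any *ordered eigendecomposition* $B=U\Lambda U^\top$, meaning that $U$ lies in the orthogonal group $\mathcal O(k)$ and $\Lambda$ is diagonal with non-increasing entries. Classical MDS returns the matrix $\bar Z$ formed by the first $p$ columns of $U\Lambda^{1/2}$. Its rows are the centers $\bar z_c^\top$.

The same construction with $\mu_c$ in place of $\hat\mu_c$ gives $B^*$, its eigenvalues $\lambda_1^*\ge\dots\ge\lambda_k^*\ge0$, and a fixed choice of $\bar Z^*$. We write
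$$e=\min_{Q\in\mathcal O(p)}\|\bar Z-\bar Z^*Q\|_F ,$$
and from now on $Q$ denotes a minimizer.

**Locating the Points**

The empirical and ideal target distances are given by
$$d_{ic}^2=2\big(1-\langle\phi(x_i),\hat\mu_c\rangle\big),\qquad d_{ic}^{*2}=2\big(1-\langle\phi(x_i),\mu_c\rangle\big).$$
Define the residual vector and the differencing map by
$$r_i(z)=\big(d_{ic}^2-\|z-\bar z_c\|^2\big)_{c=1}^k,\qquad Lu=(u_c-u_1)_{c=2}^k .$$
Differencing cancels the term $\|z\|^2$ (Norrdine, 2012), so
$$Lr_i(z)=b_i-Az,\qquad\text{where } A=-2L\bar Z,\quad b_i=Lr_i(0). \tag{1}$$

Zhang & Ting specify the embedded point $z_i$ in two ways:

- **Closed form** (their Appendix B and their proof): $z_i$ minimizes $\|b_i-Az\|=\|Lr_i(z)\|$.
- **Nonlinear** (line 7 of their Algorithm 1): $z_i$ minimizes $\sum_c(\|z-\bar z_c\|-d_{ic})^2$.

We allow either solver for each point. An unnormalized kernel can make $d_{ic}^2$ negative, in which case the nonlinear solver replaces it by $0$. As in the original proof, the optional post-processing step is not applied.

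## 4. Theoretical Analysis

Theorem 4.6 is the consistency theorem. It follows from two short lemmas. Table 1 compares the ingredients with those of the original proof.

*Table 1.* Ingredients of the two consistency proofs.

| Stage | Zhang & Ting (2026) | This paper | Reference |
|---|---|---|---|
| Kernel means | Talagrand–Bousquet inequality, union bound | Variance of an average | Eq. (3) |
| MDS | Davis–Kahan theorem, Yu et al. (2015) | A convergent subsequence | Lem. 4.4 |
| Multilateration | Expansion of perturbed normal equations | Triangle inequality | Lem. 4.5 |

We use only the following parts of the original Assumptions 5.1–5.3.

**Assumption 4.1** (Bounded Kernel). The kernel is continuous and positive definite, and $\kappa(x,x)\le\varepsilon$ for all $x$.

Hence $\phi(x)$, $\mu_c$ and $\hat\mu_c$ have norm at most $\sqrt\varepsilon$. The kernel need not be characteristic.

**Assumption 4.2** (Growing Subsets). $n_{\min}:=\min_c|C_c|\to\infty$ as $n\to\infty$.

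This assumption and the sampling model serve only to give $\eta\to0$ in probability.

**Assumption 4.3** (Eigengap). $\lambda_p^*>\lambda_{p+1}^*$.

In particular, $s:=\sqrt{\lambda_p^*}$ is positive. The columns of $\bar Z^*$ are orthogonal and have length at least $s$, so $\|\bar Z^*v\|\ge s\|v\|$ for all $v$.

**Lemma 4.4** (Convergence of the Centers). *Under Assumption 4.3, $e\to0$ along any sequence of runs of the algorithm in which $\eta\to0$.*

The lemma is deterministic and holds for every choice of eigenvectors. Repeated eigenvalues among the top $p$ are allowed.

**Lemma 4.5** (Residual Comparison). *For every $i$ and all $z,w\in\mathbb R^p$,*
$$2(s-e)\|z-w\|\le\|Lr_i(z)\|+\|Lr_i(w)\| .$$

Both residuals refer to the same empirical centers and distances. The lemma does not depend on how $z$ was computed, which is why one argument covers both solvers.

**Theorem 4.6** (Consistency of the Embedding). *Suppose Assumptions 4.1–4.3 hold, and let $z_i^*\in\mathbb R^p$ satisfy $\|z_i^*-\bar z_c^*\|^2=d_{ic}^{*2}$ for all $i$ and $c$. Then, as $n\to\infty$,*
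$$\frac1n\sum_{i=1}^n\|z_i-Q^\top z_i^*\|^2\;\le\;\max_{i\in[n]}\|z_i-Q^\top z_i^*\|^2\;\xrightarrow{\ \mathbb P\ }\;0 .$$

This contains Theorem 5.7 of Zhang & Ting. Their statement leaves the alignment $Q$ implicit, and it appears in the last display of their proof. It cannot be dropped, because MDS does not determine an orientation (Appendix F).

The proof uses only the following facts about the targets. With $R=2\sqrt{1+\varepsilon}$,
$$|d_{ic}^2|\le R^2,\qquad 0\le d_{ic}^{*2}\le R^2,\qquad |d_{ic}^2-d_{ic}^{*2}|\le2R\,\|\hat\mu_c-\mu_c\|. \tag{2}$$
Here $d_{ic}^{*2}\ge0$ because $z_i^*$ exists, and the other bounds follow from Cauchy–Schwarz. Replacing a negative $d_{ic}^2$ by $0$ preserves them.

The original proof switches to the targets $d_{ic}=\|\phi(x_i)-\hat\mu_c\|$ and $d_{ic}^*=\|\phi(x_i)-\mu_c\|$. These satisfy (2) by the triangle inequality, so our results hold under that reading too.

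**Theorem 4.7** (Finite-Sample Bound). *In the setting of Theorem 4.6, use the closed-form solver. For $\delta\in(0,1)$, put*
$$\theta=\sqrt{\frac{\lambda_{p+1}^*}{\lambda_p^*}},\qquad \gamma=\frac2{1-\theta},\qquad \eta_\delta^2=\frac{3\varepsilon k}{n_{\min}}\Big(1+\log\frac1\delta\Big).$$
*If $\gamma\eta_\delta\le s/2$, then with probability at least $1-\delta$ we have $e\le\gamma\eta_\delta$ and*
$$\max_{i\in[n]}\|z_i-Q^\top z_i^*\|^2\le3\varepsilon\gamma^2\Big(1+\frac{6R}s\Big)^2\frac{k^2}{n_{\min}}\Big(1+\log\frac1\delta\Big).$$

This is the rate of the original Theorem 5.8, above an explicit sample-size threshold. The constant depends only on $\varepsilon$, $\lambda_p^*$ and $\lambda_{p+1}^*$. Since
$$\big|\,\|z_i-\bar z_c\|-d_{ic}^*\big|\le\|z_i-Q^\top z_i^*\|+e,$$
the point-to-center distances also converge uniformly to their targets, at rate $k/\sqrt{n_{\min}}$.

## 5. Conclusion

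The consistency of Ψ-DR follows from three elementary facts: the kernel means converge, eigendecompositions pass to limits, and a minimizer fits the empirical distances at least as well as the ideal point does. These give uniform convergence for both solvers. For a rate, the residual comparison is kept and the Eckart–Young theorem takes the place of compactness.

## References

Arias-Castro, E., Javanmard, A., and Pelletier, B. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *Journal of Machine Learning Research*, 21, 2020. arXiv:1810.09569.

Arias-Castro, E. and Vishwanath, S. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900, 2023.

Barber, R. F. and Ha, W. Gradient descent with nonconvex constraints: local concavity determines convergence. *Information and Inference*, 7, 2018. arXiv:1703.07755.

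de Silva, V. and Tenenbaum, J. B. Sparse multidimensional scaling using landmark points. Technical report, Stanford University, 2004.

Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1, 1936.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Norrdine, A. An algebraic solution to the multilateration problem. In *International Conference on Indoor Positioning and Indoor Navigation*, 2012.

Sibson, R. Studies in the robustness of multidimensional scaling: perturbational analysis of classical scaling. *Journal of the Royal Statistical Society, Series B*, 41, 1979.

Trosset, M. W. and Priebe, C. E. Continuous multidimensional scaling. arXiv:2402.04436, 2024.

Yu, Y., Wang, T., and Samworth, R. J. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 2015.

Zhang, H. and Ting, K. M. Dimensionality reduction with point-distribution similarity invariant. In *Proceedings of the 43rd International Conference on Machine Learning*, PMLR 306, 2026.

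## A. Notations Used

*Table 2.* Notation for the proofs.

| Notation | Description |
|---|---|
| $\eta$ | Total error of the empirical kernel means |
| $e$, $Q$ | Error of the centers, and the alignment that attains it |
| $s$ | $\sqrt{\lambda_p^*}$, the smallest singular value of $\bar Z^*$ |
| $R$ | $2\sqrt{1+\varepsilon}$, a bound on the target distances |
| $r_i(z)$, $L$ | Residual vector and differencing map |
| $y_c=Q^\top\bar z_c^*$ | Aligned ideal center |
| $w_i=Q^\top z_i^*$ | Aligned ideal point |

## B. Proof of Lemma 4.4

*Proof.* If $\eta\to0$, then $B\to B^*$. Since $\mathcal O(k)$ is compact, every subsequence has a further subsequence along which $U$ converges. Along it, $\Lambda=U^\top BU$ converges too, and the two limits form an ordered eigendecomposition of $B^*$.

Two such decompositions differ only by an orthogonal change of basis within each eigenspace. By the eigengap, no eigenspace is split between the first $p$ columns and the rest. Hence $\bar Z\to\bar Z^*Q_0$ for some $Q_0\in\mathcal O(p)$, and $e\to0$ along the further subsequence. As the first subsequence was arbitrary, $e\to0$. $\square$

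## C. Proof of Lemma 4.5

*Proof.* Put $v=z-w$ and $u=\bar Zv$. Then
$$\|u\|\ge\|\bar Z^*Qv\|-e\|v\|\ge(s-e)\|v\|.$$
The columns of $\bar Z$ lie in the range of $B$, so the entries of $u$ sum to zero. Therefore $\|Lu\|^2=\|u\|^2+ku_1^2\ge\|u\|^2$. By (1), $2Lu=Lr_i(z)-Lr_i(w)$, and the triangle inequality gives the claim. $\square$

## D. Proof of Theorem 4.6

*Proof.* By independence,
$$\mathbb E\,\eta^2=\sum_{c=1}^k\frac{\mathbb E_{x\sim\nu_c}\kappa(x,x)-\|\mu_c\|^2}{|C_c|}\le\frac{k\varepsilon}{n_{\min}}, \tag{3}$$
so $\eta\to0$ in probability. It now suffices to show that $\max_i\|z_i-w_i\|\to0$ along every deterministic sequence of runs with $\eta\to0$. Indeed, for each $t>0$ there is then an $\eta_0>0$ such that a maximum error above $t$ forces $\eta>\eta_0$.

Fix such a sequence. All limits below are uniform in $i$. By Lemma 4.4, $e\to0$.

*The ideal point has small residual.* We have $\|w_i-y_c\|=d_{ic}^*$ and $\|\bar z_c-y_c\|\le e$, so $\|w_i-\bar z_c\|-d_{ic}^*\to0$. By (2), $r_i(w_i)\to0$.

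*So does the computed point.* For the closed-form solver, minimality gives $\|Lr_i(z_i)\|\le\|Lr_i(w_i)\|\to0$. For the nonlinear solver, minimality and the inequality $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$ give
$$\sum_c(\|z_i-\bar z_c\|-d_{ic})^2\le\sum_c(\|w_i-\bar z_c\|-d_{ic})^2\le\|r_i(w_i)\|_1\to0 .$$
Since $d_{ic}\le R$, this implies $r_i(z_i)\to0$.

In both cases, Lemma 4.5 yields $2(s-e)\|z_i-w_i\|\le\|Lr_i(z_i)\|+\|Lr_i(w_i)\|\to0$. Since $s-e\to s>0$, the theorem follows. $\square$

## E. Proof of Theorem 4.7

This supplement uses two classical results.

- **Eckart & Young (1936).** Truncating an SVD to its $p$ largest singular values gives a nearest matrix of rank at most $p$ in the Frobenius norm.
- **McDiarmid (1989).** If $f$ is a function of independent variables and changing the $i$-th variable changes $f$ by at most $a_i$, then $\mathbb P(f\ge\mathbb Ef+t)\le\exp(-2t^2/\sum_ia_i^2)$ for all $t>0$.

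*Proof.* **The centers.** We first show that $e\le\gamma\eta$ always holds.

Identify the span of all $\mu_c$ and $\hat\mu_c$ isometrically with a subspace of $\mathbb R^{2k}$. Put $M=H[\hat\mu_1,\dots,\hat\mu_k]^\top$, define $M^*$ likewise, and let $E=M-M^*$. Then $\|E\|_F\le\eta$, $B=MM^\top$ and $B^*=M^*M^{*\top}$. Hence $M$ and $M^*$ have truncated SVDs
$$X=\bar ZV^\top,\qquad X^*=\bar Z^*V^{*\top},$$
where $V$ and $V^*$ each have $p$ orthonormal columns. Put $W=X-X^*$ and $T=M^*-X^*$.

By Eckart–Young, $\|X-M\|_F\le\|X^*-M\|_F$. Squaring and expanding gives
$$\|W\|_F^2\le2\langle W,T\rangle+2\langle W,E\rangle .$$
If $\theta>0$, the singular values of $T/\theta$ are at most $s$, so $X^*$ is also a truncated SVD of $X^*+T/\theta$. Thus $\|W-T/\theta\|_F\ge\|T/\theta\|_F$, that is,
$$2\langle W,T\rangle\le\theta\|W\|_F^2 .$$
This also holds if $\theta=0$, since then $T=0$. The two displays give $(1-\theta)\|W\|_F\le2\|E\|_F$, so $\|W\|_F\le\gamma\eta$.

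Now take an SVD $\bar Z^\top\bar Z^*=P_1\Sigma P_2^\top$ and set $Q_0=P_2P_1^\top$. Since $V^{*\top}V$ has operator norm at most $1$,
$$\langle X,X^*\rangle=\operatorname{tr}(\bar Z^\top\bar Z^*V^{*\top}V)\le\operatorname{tr}\Sigma=\langle\bar Z,\bar Z^*Q_0\rangle .$$
Also $\|X\|_F=\|\bar Z\|_F$ and $\|X^*\|_F=\|\bar Z^*Q_0\|_F$. Hence $e\le\|\bar Z-\bar Z^*Q_0\|_F\le\|W\|_F\le\gamma\eta$.

**The points.** Suppose $\gamma\eta\le s/2$, so that $e\le s/2$. Let $e_c=\|\bar z_c-y_c\|$. By (2), the $c$-th entry of $r_i(w_i)$ is at most $2R\|\hat\mu_c-\mu_c\|+e_c(2R+e_c)$ in absolute value. Since $\sum_ce_c^2=e^2$ and $\gamma\ge2$,
$$\|r_i(w_i)\|\le2R\eta+2Re+e^2\le(3R+s/2)\gamma\eta .$$
The map $L$ has operator norm $\sqrt k$, because $LL^\top=I_{k-1}+\mathbf 1\mathbf 1^\top$. Lemma 4.5 and the minimality of $z_i$ now give
$$s\|z_i-w_i\|\le2\|Lr_i(w_i)\|\le\sqrt k\,(6R+s)\gamma\eta . \tag{4}$$

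**The probability.** Changing one point of $C_c$ changes $\eta$ by at most $2\sqrt\varepsilon/|C_c|$. The squares of these $n$ bounds sum to at most $4\varepsilon k/n_{\min}$. By (3) and McDiarmid's inequality, with probability at least $1-\delta$,
$$\eta\le\sqrt{\frac{\varepsilon k}{n_{\min}}}\Big(1+\sqrt{2\log(1/\delta)}\Big)\le\eta_\delta ,$$
where the last step is Cauchy–Schwarz. On this event $\gamma\eta\le s/2$, and squaring (4) gives the result. $\square$

## F. Limitation

Theorem 4.6 shares two restrictions with the original. The ideal points must exist, which is a strong condition on the kernel and the distributions. The subsets are also treated as samples from the $\nu_c$, so the clustering step is not analyzed. The proof does apply unchanged to any data-dependent partition for which $\eta\to0$ in probability.

Theorem 4.7 has a sample-size threshold that the original Theorem 5.8 does not state. We make no claim below that threshold.

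Finally, the consistency theorem fails if $Q$ is omitted or if post-processing is applied. Take $\mathcal X=\{a,b\}$, $k=2$, $p=1$ and $|C_1|=|C_2|$. Let $\nu_1$ be the point mass at $a$, let $\nu_2$ be uniform, and let the kernel have Gram matrix
$$\frac1{128}\begin{pmatrix}127&79\\79&159\end{pmatrix}.$$
This matrix is positive definite, so the kernel is characteristic. We have $\|\mu_1-\mu_2\|=\frac12$, and we may take $\bar z_1^*=-\frac14$ and $\bar z_2^*=\frac14$. The ideal distances are $(\frac18,\frac58)$ at $a$ and $(\frac78,\frac38)$ at $b$. They are realized by $z^*=-\frac38$ and $z^*=\frac58$, so all the original hypotheses hold. Use the closed-form solver.

- Reversing the sign of the leading eigenvector reverses every $z_i$. Since $|z_i^*|\ge\frac38$, the two valid outputs cannot both converge to the ideal points without alignment.
- Post-processing translates each subset so that its mean equals its center. All points of $C_1$ coincide, so they are moved to $\bar z_1$, and $|\bar z_1|\to\frac14$ in probability. For either choice of $Q$, the mean squared error is then asymptotically at least $\frac12(\frac38-\frac14)^2=\frac1{128}$.
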